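# Local Steps and Rounds Add Rather Than Multiply: A Tight Lower Bound for Ordered Local Momentum and Related Asynchronous Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates are meant to increase the progress made per message in distributed learning. With $K$ workers, $S$ local steps and $T$ messages, synchronous local gradient descent finds a point with squared gradient norm $O(1/(S\cdot T/K))$. The non-convex guarantee for asynchronous ordered local momentum (OrLoMo) instead contains a term $K/T$, which does not improve with $S$. We show that no analysis or tuning removes this term. With identical data, exact gradients and delays of order $K$, the optimally tuned worst-case rate of OrLoMo is $\Theta(1/(S+T/K))$, even if the best local iterate is reported. The lower bound holds for a broad class of momentum methods that give comparable weights to messages with ordinary delays. It exceeds the optimal general-purpose lower bound by a factor of order $\min\{S,T/K\}$. Consequently, for $T\ge KS$, no method in the class has a better worst-case rate than asynchronous mini-batch SGD. We also prove that the factor $S$ in OrLoMo's learning rate condition is necessary.

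## 1 Introduction

Most deep models are trained with stochastic gradient descent (SGD) or momentum SGD (MSGD), often on many workers at once. Synchronous methods run at the pace of the slowest worker. Asynchronous methods apply each message when it arrives, at the price of stale information. Asynchronous SGD is now known to converge under arbitrary delays [10, 11].

Local updates reduce communication by letting a worker take $S$ steps per message [12, 16, 22]. Shi, Wang and Li [15] combine them with asynchrony and momentum in OrLoMo. For an $L$-smooth objective with initial gap $\Delta_0$, gradient variance $\sigma^2$ and a fixed momentum coefficient $\beta$, they obtain the rate

$$
O\left(\sigma\sqrt{\frac{L\Delta_0}{ST}}+\frac{(KL\Delta_0\sigma)^{2/3}(S-1)^{1/3}}{(ST)^{2/3}}+\frac{KL\Delta_0}{T}\right).\tag{1}
$$

The last term comes from their condition $16LS\gamma\le(1-\beta)^2$ on the local learning rate $\gamma$. The analyses in [8, 20] likewise give a number of rounds that does not decrease with $S$ when $\sigma=0$. Yet the fastest worker alone takes at least $ST/K$ steps. It is therefore natural to ask whether the last term can be reduced to $KL\Delta_0/(ST)$.

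Existing lower bounds leave this open. With exact gradients, the general-purpose bounds [1, 4, 19] give only $KL\Delta_0/(ST)$, and a single worker attains this rate. The bounds for synchronous local SGD in [9, 13, 21] concern convex objectives, and they limit the benefit of local steps through noise or heterogeneous data. The work in [8] notes the lack of a non-convex lower bound for local SGD and compares upper bounds instead. The work in [2] gives a lower bound for fixed-step asynchronous SGD without local updates.

We answer the question negatively, without using noise or heterogeneity. The results are the following.

- We define *balanced* methods. They include OrLoMo with any local learning rate, momentum coefficient and scale of the global learning rate, as well as both asynchronous baselines in [15]. Every balanced method has worst-case error $\Omega(L\Delta_0/(S+T/K))$, for all $K\ge2$, $S$ and $T$. OrLoMo attains this rate.
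- For $S\ge8$, once $LS\gamma\min\{S,1/(1-\beta)\}$ exceeds a universal constant, the worst-case error of OrLoMo does not tend to zero as $T$ grows.
- Both balance and non-convexity are needed. Removing either one allows a rate proportional to $K/(ST)$.

## 2 Preliminary

This section fixes the model and rewrites local MSGD and OrLoMo as weighted sums of gradients.

### 2.1 Problem Formulation

We write $[n]=\{0,\dots,n-1\}$ and take $w_0=0$. Let $\mathcal F(L,\Delta_0)$ be the set of functions $F:\mathbb R^d\to\mathbb R$, in any dimension, with $L$-Lipschitz gradient and $F(w_0)-\inf F\le\Delta_0$. Gradients are exact everywhere except in Corollary 1. All our instances therefore satisfy Assumptions 1–3 of [15].

There are $K\ge2$ workers, and each initially receives $w_0$. An *arrival order* is a sequence $k_0,\dots,k_{T-1}\in[K]$. At iteration $t$, worker $k_t$ delivers *message $t$*, computed from the last parameter $w_{i_t}$ it received. The server then sends it $w_{t+1}$. The delay is $\tau_t=t-i_t$.

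The local computation started from $w_j$ is called *run $j$*, and its iterates are $\tilde w_{j,0}=w_j,\dots,\tilde w_{j,S}$. The first message of every worker comes from run $0$. We measure the error by

$$
\mathcal G=\min_{0\le j\le T,\ 0\le s\le S}\|\nabla F(\tilde w_{j,s})\|^2 .
$$

A lower bound on $\mathcal G$ applies to any rule that outputs a global or local iterate, including the weighted random choice in [15].

### 2.2 Local Momentum SGD

With $g_{j,s}=\nabla F(\tilde w_{j,s})$, MSGD started from zero momentum satisfies

$$
\tilde w_{j,s}=w_j-\sum_{r<s}\mu_{s-r}\,g_{j,r},\tag{2}
$$

where $\mu_i=\gamma(1-\beta^i)/(1-\beta)$. For any sequence $\mu$, we put

$$
a_s=\mu_1+\dots+\mu_s,\qquad A=a_S .
$$

Thus $A$ is the length of a run under a constant unit gradient. For MSGD, $A=\Theta(\gamma S\min\{S,1/(1-\beta)\})$.

### 2.3 OrLoMo

An OrLoMo worker sends its displacement $\Delta w_j=\sum_{s}\mu_{S-s}g_{j,s}$ and its final momentum $\Delta u_j=\gamma\sum_s\beta^{S-1-s}g_{j,s}$. Unrolling the server recursion in Algorithm 2 of [15] gives

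$$
w_t=-\sum_{r<t}\eta_r\Big[\Delta w_{i_r}+\frac{\beta(1-\beta^{\nu})}{1-\beta}\Delta u_{i_r}\Big]
=-\sum_{r<t}\eta_r\sum_{s\in[S]}\mu_{S-s+\nu}\,g_{i_r,s},\tag{3}
$$

where $\nu=\lceil (t-1)/K\rceil-\lceil i_r/K\rceil$. The global learning rate is $\eta_r=\rho/K$ if $\tau_r\le2K$, and $\eta_r=\rho/\tau_r$ otherwise. The choice in [15] is $\rho=1$. We allow any $\rho>0$.

## 3 Methodology

We first define the class of methods, and then construct the hard instances. All proofs are in the appendix.

### 3.1 Balanced Methods

Consider a method whose workers follow (2) for some sequence $\mu$, and whose server forms

$$
w_t=-\sum_{r<t}\sum_{s\in[S]}c_{r,s}(t)\,g_{i_r,s}.\tag{4}
$$

The coefficients $c_{r,s}(t)$ may depend on the arrival order and on $K,S,T,L,\Delta_0$, but not on the gradients. The *weight* of message $r$ at time $t$ is $c_r(t)=\sum_sc_{r,s}(t)$, with $c_r(t)=0$ for $t\le r$. We call the method *$\Lambda$-balanced* if it satisfies the following assumptions.

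**Assumption 1.** The sequence $\mu$ is nondecreasing and concave, with $\mu_0=0$.

**Assumption 2.** For each $r<t$, the sequence $(c_{r,s}(t))_s$ is a linear combination of $(1)_s$ and $(\mu_{S-s})_s$. Moreover, $0\le c_{r,s}(t)\le c_{r,s}(t+1)$.

**Assumption 3.** There is a positive nondecreasing sequence $\kappa_1,\kappa_2,\dots$, with $\kappa_l/l$ nonincreasing, such that for every arrival order and all $r<t$,

$$
\kappa_{t-r}\le c_r(t)\le\Lambda\kappa_{t-r}\quad\text{if }\tau_r\le2K,
\qquad
c_r(t)\ge\frac{\kappa_1}{1+\tau_r}\quad\text{otherwise}.
$$

We write $b=\kappa_1$.

Assumption 1 covers local SGD, MSGD, Nesterov momentum and mini-batching ($\mu\equiv0$). Assumption 2 says that the server combines each run's displacement and gradient sum, and never retracts an update. Assumption 3 says that messages with ordinary delays get comparable weights at the same age. These weights may grow with age, as they do under server momentum.

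**Lemma 1.** *For all $\gamma,\rho>0$ and $\beta\in[0,1)$, OrLoMo is $8$-balanced with $\rho A/(2K)\le b\le\rho A/K$. With the same global learning rates, AL-SGD and local OrMo-DA from [15] and asynchronous mini-batch SGD are also $8$-balanced.*

### 3.2 Lower Bound Analysis

From now on, $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that depend only on $\Lambda$.

We first work at unit scale. A *hard instance of depth $V$* consists of an arrival order and a function $F$ such that:

- every worker reports at least once in any $2K+O(1)$ consecutive iterations;
- $\nabla F$ is $O(1)$-Lipschitz and $F(w_0)-\inf F\lesssim V$;
- $\mathcal G\ge1$.

Following Drori and Shamir [7], we prescribe gradients along a trajectory and then interpolate. A finite family of triples $(x,v,f)$ is *$B$-compatible* if any two of them satisfy

$$
\|v'-v\|\le B\|x'-x\|,\qquad |f'-f-\langle v,x'-x\rangle|\le B\|x'-x\|^2.\tag{5}
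$$

The next lemma is a standard extension result [3, 7, 17].

**Lemma 2.** *Suppose a $B$-compatible family satisfies $\|v\|\le B$ and $|f|\le V$. Then some $F$ with $8B$-Lipschitz gradient satisfies $\nabla F(x)=-v$ and $F(x)-\inf F\le2V+B$ for every triple.*

Function values need not change across a long gap between two query points. A similar observation is used in [6].

**Lemma 3.** *Let $y_0\le\dots\le y_N$ be numbers. Let $p_i,v_i$ be vectors with $\|v_i\|\lesssim1$ and $\|v_{i+1}-v_i\|+\|p_{i+1}-p_i\|\lesssim y_{i+1}-y_i$. Then there are numbers $f_i$ such that, for all $i,j$,*

$$
|f_i|\lesssim\sum_{r<i}\min\{1,y_{r+1}-y_r\},\qquad |f_j-f_i-\langle v_i,p_j-p_i\rangle|\lesssim(y_j-y_i)^2 .
$$

Short runs are handled by the chain function of Carmon et al. [4].

**Lemma 4.** *Every balanced method has a hard instance of depth $\min\{S,1+A\}\cdot(1+T/K)$.*

The main task is to replace this product by a sum. We make every run a copy of one planar curve, placed in a plane that turns into new coordinates as the run index grows. Each run descends. When its message arrives, however, the plane has already turned, so the server moves along a level set and the descent is lost.

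The difficulty is that consecutive global iterates can be arbitrarily close, and the $K$ initial runs coincide. If runs were straight, the server would walk along run $0$, where the gradient is already fixed. We therefore use a curve that starts at an angle to everything the server can extract from it.

**Lemma 5.** *Let $S\ge8$ and $A\ge1$. There are numbers $h_0,\dots,h_S\in[-4,4]$ with the following properties, where $z_s=\sum_{r<s}\mu_{s-r}h_r$, $p_s=(a_s,z_s)$ and $v_s=(1,h_s)$.*

1. *$\sum_{s\in[S]}h_s=\sum_{s\in[S]}\mu_{S-s}h_s=0$.*
2. *$z_s=a_s$ whenever $a_s\le A/450$.*
3. *$\|v_{s+1}-v_s\|+\|p_{s+1}-p_s\|\lesssim a_{s+1}-a_s$.*

The next lemma supplies the turning directions.

**Lemma 6.** *There are an arrival order in which every worker reports with a fixed period at most $2K$, unit vectors $q_0,\dots,q_T$ with nonnegative entries, and numbers $\psi_0,\dots,\psi_T$, with the following properties.*

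*Put $W_t=\sum_{r<t}c_r(t)q_{i_r}$. For any $i,j$, let $U=W_j-W_i$ and $\delta=\|q_j-q_i\|$, and let $P$ be the orthogonal projection onto $\operatorname{span}\{q_i,q_j\}$. Then either*

$$
\delta\lesssim\|U\|,\qquad\|PU\|\lesssim\max\{1,b\}\,\delta,\qquad|\psi_j-\psi_i-\langle q_i,U\rangle|\lesssim\|U\|^2,\tag{6}
$$

*or*

$$
q_i\perp q_j,\qquad1+\|PU\|+|\psi_j-\psi_i|\lesssim\|U-PU\|^2.\tag{7}
$$

*Moreover, $|\psi_j|\lesssim1+T/K$. If $Kb\ge3$, then $|\psi_j|\lesssim1$.*

Combining Lemmas 5 and 6 handles messages whose weight is small relative to the length of a run.

**Lemma 7.** *There is a constant $C_1\ge1$, depending only on $\Lambda$, with the following property. If $S\ge8$ and $A\ge C_1\max\{1,b\}$, there is a hard instance of depth $\min\{S,A\}+T/K$. If also $Kb\ge3$, there is one of depth $\min\{S,A\}$.*

With heavier messages, the server can land on the endpoint of an earlier run. This case needs a separate construction.

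**Lemma 8.** *If $b\ge1$ and $A\le C_1b$, there is a hard instance of depth $\min\{S,1+A\}$.*

**Theorem 1.** *Let $K\ge2$, $S,T\ge1$ and $L,\Delta_0>0$. For every $\Lambda$-balanced method, there are $F\in\mathcal F(L,\Delta_0)$ and an arrival order such that*

$$
\mathcal G\gtrsim\frac{L\Delta_0}{\min\{S,1+LA\}+T/K}\ \ge\ \frac{L\Delta_0}{S+T/K}.
$$

*In this order, every worker reports at least once in any $2K+O(1)$ consecutive iterations.*

**Theorem 2.** *There is a constant $C$, depending only on $\Lambda$, with the following property. If $S\ge8$ and $L\min\{A,Kb\}\ge C$, then for every $T$ the instance in Theorem 1 can be chosen so that*

$$
\mathcal G\gtrsim\frac{L\Delta_0}{\min\{S,LA\}}.
$$

The following upper bounds use standard arguments. They show that Theorem 1 is tight and that its hypotheses are needed.

**Theorem 3.** *Let the workers run gradient descent ($\beta=0$). The following statements hold for every arrival order and every $F\in\mathcal F(L,\Delta_0)$.*

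1. *OrLoMo with $\rho=1$ and some $\gamma\in\{1/L,\,1/(16LS)\}$, chosen from $K,S,T$ alone, satisfies $\mathcal G\le66L\Delta_0/(S+T/K)$.*
2. *Let $\gamma=1/L$. Suppose the server applies a displacement in full if no message has been applied since that run started, and discards it otherwise. Then $\mathcal G\le2L\Delta_0/(S\lceil T/K\rceil)$.*
3. *Let $F$ be convex with a minimizer $w^*$, and let $\gamma=1/L$. The $3$-balanced method $w_{t+1}=w_t-\Delta w_{i_t}/(K+\tau_t)$ satisfies*

$$
\min_{t\in[T]}F(\tilde w_{i_t,S})-F(w^*)\le\frac{KL\|w_0-w^*\|^2}{ST}.
$$

**Corollary 1.** *Let $T\ge KS$. Consider unbiased stochastic gradients with variance at most $\sigma^2\le STL\Delta_0$, and arrival orders fixed in advance. Among $8$-balanced methods that output one of their iterates, the optimal worst-case expected squared gradient norm is*

$$
\Theta\left(\frac{KL\Delta_0}{T}+\sigma\sqrt{\frac{L\Delta_0}{ST}}\right).
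$$

*Asynchronous SGD with mini-batches of size $S$ attains this rate.*

**Remark 1.** For OrLoMo with $\rho=1$, Lemma 1 gives $Kb\ge A/2$. Hence, for $S\ge\max\{8,1/(1-\beta)\}$, any dimension-free guarantee that vanishes as $T\to\infty$ requires $LS\gamma=O(1-\beta)$. The dependence on $S$ in the condition $16LS\gamma\le(1-\beta)^2$ is therefore optimal.

**Remark 2.** Remark 4 of [15] shows that OrLoMo and its synchronous counterpart PRSGDm [22] have matching upper bounds. Their true rates differ. With exact gradients, the workers of PRSGDm stay identical, so $\beta=0$ and $\gamma=1/L$ give error $O(KL\Delta_0/(ST))$ for $T\ge K$. Optimally tuned OrLoMo is worse by a factor $\Theta(\min\{S,T/K\})$.

**Remark 3.** The server in Theorem 3(2) uses the discarding rule of Rennala SGD [18]. It satisfies Assumptions 1 and 2 and violates only Assumption 3. Thus, without noise, using every message can be $\Theta(\min\{S,T/K\})$ times worse than discarding stale ones.

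**Remark 4.** Charles and Rush [5] showed that the displacement of several gradient steps need not be a gradient field. This is related in spirit to Theorem 2, in which every local run can descend while the server makes no lasting progress.

## 4 Conclusion

On smooth non-convex problems with exact gradients, the optimal rate of balanced asynchronous methods is $\Theta(L\Delta_0/(S+T/K))$. Hence, for $T\ge KS$, the last term of (1) cannot be improved by tuning the learning rates or by any balanced way of aggregating momentum.

The constants are not optimized, and the dimension of the hard function grows with $T$. The main construction uses workers of two speeds, so it does not settle the case of equal speeds. We also do not address adaptive optimizers, general learning rate schedules, or the middle term of (1) for OrLoMo itself.

## Appendix

### A.1 Lower Bound Analysis

**Proof of Lemma 1.** Assumption 1 is immediate. By (3),

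$$
c_{r,s}(t)=\eta_r\mu_{S-s+\nu}=\eta_r(\mu_\nu+\beta^\nu\mu_{S-s}).
$$

Since $\nu\ge0$ is nondecreasing in $t$, Assumption 2 holds.

Extend $\mu$ to $[0,\infty)$ by linear interpolation, so that $\mu_x/x$ is nonincreasing. Define

$$
\kappa_l=\frac{\rho}{2K}\sum_{x=1}^S\mu_{x+l/K}.
$$

This is a positive, nondecreasing, concave function of $l\ge0$, so $\kappa_l/l$ is nonincreasing. Also $\rho A/(2K)\le\kappa_1\le\rho A/K$.

Suppose $\tau_r\le2K$, and put $y=(t-r)/K$. Then $\max\{0,y-1\}\le\nu\le y+3$. For $x\ge1$ this gives $(x+y)/2\le x+\nu\le4(x+y)$, and hence

$$
\tfrac12\mu_{x+y}\le\mu_{x+\nu}\le4\mu_{x+y}.
$$

Summing over $x$ gives $\kappa_{t-r}\le c_r(t)\le8\kappa_{t-r}$. If $\tau_r>2K$, then $c_r(t)\ge\rho A/\tau_r\ge\kappa_1/(1+\tau_r)$.

AL-SGD is the case $\beta=0$. Local OrMo-DA runs SGD locally and has $c_{r,s}(t)=\eta_r\gamma(1-\beta^{1+\nu})/(1-\beta)$. The same calculation applies, with $x=1$ in every summand. Mini-batch SGD has $\mu\equiv0$ and $c_{r,s}(t)$ equal to a constant multiple of $\eta_r$. ∎

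**Proof of Lemma 2.** We use the convex envelope formula of [3]. Index the triples by $i$, and put

$$
Q_i^\pm(x)=-f_i-\langle v_i,x-x_i\rangle\pm4B\|x-x_i\|^2 .
$$

With $r_i=\|x-x_i\|$, condition (5) gives

$$
Q_i^+(x)-Q_j^-(x)\ge-2B(r_i+r_j)^2+4B(r_i^2+r_j^2)\ge0 .
$$

Let $G$ be the closed convex envelope of $\min_iQ_i^++4B\|\cdot\|^2$. Its conjugate is a maximum of $1/(16B)$-strongly convex quadratics. So $G$ is convex with $16B$-Lipschitz gradient, and $F=G-4B\|\cdot\|^2$ has $8B$-Lipschitz gradient.

Each function $Q_j^-+4B\|\cdot\|^2$ is an affine minorant of $\min_iQ_i^++4B\|\cdot\|^2$. Hence $Q_j^-\le F\le Q_j^+$, which forces $F(x_j)=-f_j$ and $\nabla F(x_j)=-v_j$. Finally, $Q_i^+\ge-V-B$ for all $i$. Thus $-V-B+4B\|\cdot\|^2$ is also a convex minorant, and $F\ge-V-B$. ∎

**Proof of Lemma 3.** Let $d_r=y_{r+1}-y_r$ and $f_0=0$. Put $f_{r+1}-f_r=\langle v_r,p_{r+1}-p_r\rangle$ if $d_r\le1$, and $f_{r+1}=f_r$ otherwise. The first bound follows.

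For each gap $r$ between $i$ and $j$, consider $|f_{r+1}-f_r-\langle v_i,p_{r+1}-p_r\rangle|$. If $d_r\le1$, it is $O(|y_j-y_i|d_r)$, since $\|v_r-v_i\|\lesssim|y_j-y_i|$. If $d_r>1$, it is $O(d_r)$, which is again $O(|y_j-y_i|d_r)$. Summing over these gaps gives the second bound. ∎

**Proof of Lemma 4.** Let $\operatorname{prog}_\alpha(x)$ be the largest index $i\ge1$ with $|x_i|>\alpha$, or $0$ if there is none. By [4], as stated in Lemma 2 of [1], for each $N$ there is $F_N:\mathbb R^N\to\mathbb R$ such that:

- $\nabla F_N$ is $152$-Lipschitz, $\|\nabla F_N\|_\infty\le23$, and $F_N(0)-\inf F_N\le12N$;
- $\operatorname{prog}_0(\nabla F_N(x))\le\operatorname{prog}_{1/2}(x)+1$;
- $\|\nabla F_N(x)\|>1$ whenever $\operatorname{prog}_1(x)<N$.

Use the order $k_t=t\bmod K$. For $t\ge1$, the iterate $w_t$ then involves only runs $j\le\max\{0,t-K\}$.

First take $F=F_N$. Each local step reveals at most one coordinate, so induction gives $\operatorname{prog}_0(\tilde w_{j,s})\le S\lceil j/K\rceil+s$. Choosing $N=S\lceil T/K\rceil+S+1$ gives depth $S(1+T/K)$.

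Next take $F(w)=\lambda F_N(w/\lambda)$ with $\lambda=\max\{1,46A\}$. A run changes each coordinate by at most $23A\le\lambda/2$. Hence $\operatorname{prog}_{1/2}(\tilde w_{j,s}/\lambda)\le\operatorname{prog}_0(w_j)$, and an entire run reveals at most one coordinate. Induction gives $\operatorname{prog}_0(w_j)\le\lceil j/K\rceil$. Choosing $N=\lceil T/K\rceil+1$ gives depth $(1+A)(1+T/K)$. ∎

**Proof of Lemma 5.** Let $N=\lfloor S/8\rfloor$, so that $N\ge S/15$. For $s\ge0$ define

$$
\chi_0(s)=\min\Big\{1,\Big(2-\frac sN\Big)_+\Big\},\qquad
\chi_1(s)=\frac{3N+1}{2N}\Big(1-\frac{|s-3N|}{N}\Big)_+,
$$

and let $\chi_2$ be $\chi_1$ shifted to the right by $4N$. The supports lie in $[0,2N)$, $(2N,4N)$ and $(6N,8N)$, respectively. Each sequence sums to $(3N+1)/2$.

The sequence $\phi(s)=-\mu_{S-s}$ is nondecreasing and convex. Put $B_k=\sum_s\phi(s)\chi_k(s)$. If $\chi_0(s)\chi_1(s')>0$, then $0<s'-s<4N$, so

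$$
0\le\phi(s')-\phi(s)\le\phi(s'+4N)-\phi(s').
$$

Multiplying by $\chi_0(s)\chi_1(s')$ and summing gives $0\le B_1-B_0\le B_2-B_1$. Choose $\zeta\in[0,1]$ with $B_1-B_0=\zeta(B_2-B_1)$, and set

$$
h=\chi_0-(1+\zeta)\chi_1+\zeta\chi_2 .
$$

Then $|h_s|\le4$, and property 1 holds.

Concavity gives $\mu_i\ge i\mu_S/S\ge iA/S^2$ for $i\le S$. Thus $a_s$ is strictly increasing and $a_N\ge A/450$. Since $h_s=1$ for $s\le N$, property 2 follows.

For $s<N$, we have $h_{s+1}=h_s$. For $s\ge N$, we have $\mu_{s+1}\ge1/(225N)$, so $|h_{s+1}-h_s|\le4/N\le900\mu_{s+1}$. Also,

$$
|z_{s+1}-z_s|\le\sum_{r\le s}(\mu_{s+1-r}-\mu_{s-r})|h_r|\le4\mu_{s+1}.
$$

As $a_{s+1}-a_s=\mu_{s+1}$, this proves property 3. ∎

**Proof of Lemma 6.** We repeatedly use $\kappa_l\le\kappa_{l'}\le(l'/l)\kappa_l$ for $l\le l'$.

Let $n$ be the least positive integer with $\lambda:=n\kappa_n\ge1$. If $n=1$, then $\lambda=b$. If $n\ge2$, then $\lambda\le4(n-1)\kappa_{n-1}<4$. In both cases, $1\le\lambda\le4\max\{1,b\}$.

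*The arrival order.* Let $m=\min\{n,\lfloor K/2\rfloor\}$. The first $m$ workers report cyclically at even iterations, and the other $K-m$ report cyclically at odd iterations. Thus

$$
i_r=\begin{cases}\max\{0,\ r-2m+1\},&r\text{ even},\\ \max\{0,\ r-2(K-m)+1\},&r\text{ odd}.\end{cases}\tag{8}
$$

All delays are below $2K$, and even messages have delays below $2n$. The weights $c_r(t)$ are now fixed.

*A clock.* Let $d_r(t)=c_r(t+1)-c_r(t)\ge0$. Define $\theta_0=0$ and

$$
\theta_{t+1}=\theta_t+\frac4\lambda\sum_{t-11n<r\le t}d_r(t),
$$

where negative indexes are omitted. Counting only the messages $t,\dots,t+n-1$ gives

$$
\theta_{t+n}-\theta_t\ge\frac4\lambda\sum_{l=1}^n\kappa_l\ge2.\tag{9}
$$

If $0\le j-i\le10n$, at most $21n$ messages contribute to $\theta_j-\theta_i$. Each has weight at most $\Lambda\kappa_{21n}\le21\Lambda\kappa_n$ at time $j$, so $\theta_j-\theta_i\lesssim1$. Splitting longer intervals gives

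$$
\theta_j-\theta_i\lesssim1+(j-i)/n\qquad\text{for all }i\le j.\tag{10}
$$

*The directions.* Let $e_0,e_1,\dots$ be standard basis vectors. For integers $k\ge0$ and $x\in[0,1]$, put

$$
q(k+x)=\cos(\pi x/2)\,e_k+\sin(\pi x/2)\,e_{k+1}.
$$

This curve is $\pi/2$-Lipschitz. If $|\theta-\theta'|\ge2$, then $q(\theta)$ and $q(\theta')$ have disjoint supports. Otherwise their inner product is at most $\cos(\pi|\theta-\theta'|/4)$. Hence $\|q(\theta)-q(\theta')\|$ is within constant factors of $\min\{1,|\theta-\theta'|\}$.

Set $q_j=q(\theta_j)$. We use three facts.

- By (9), $q_i$ and $q_j$ have disjoint supports when $|i-j|\ge n$.
- By (8) and (10), the directions $q_{i_r}$ of any $O(n)$ consecutive messages involve only $O(1)$ coordinates.
- Every message contributes a vector with nonnegative entries to $W_{t+1}-W_t$.

*The values.* Define

$$
Y_t=\sum_{t-11n<r\le t}d_r(t)\,q_{i_r},\qquad\text{so that}\qquad\|Y_t\|\le\frac\lambda4(\theta_{t+1}-\theta_t).
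$$

If $n=1$, put $\psi\equiv0$. If $n\ge2$, put $\psi_0=0$ and $\psi_{t+1}=\psi_t+\langle q_t,Y_t\rangle$. In both cases,

$$
0\le\psi_{t+1}-\psi_t\le\theta_{t+1}-\theta_t.\tag{11}
$$

If $n>K/2$, then (10) and (11) give $\psi_j\lesssim1+T/K$.

If $n\le K/2$, then $m=n$. By (8), for $t\ge n$, every message $r\le t$ has $i_r\le t-n$. Thus $\langle q_t,Y_t\rangle=0$ for $t\ge n$, and $\psi_j\lesssim1$ for all $j$. This case applies when $Kb\ge3$, because then $\lfloor K/2\rfloor b\ge1$.

It remains to prove that (6) or (7) holds. The case $i=j$ is trivial. We take $i<j$ and prove the last inequality of (6) for both $q_i$ and $q_j$, which also covers the reversed pair. Put $D=j-i$.

*Case $D\le10n$.* Let $Y=\sum_{t=i}^{j-1}Y_t$. It is a nonnegative combination of the vectors $q_{i_r}$, with total coefficient $\lambda(\theta_j-\theta_i)/4$, supported on $O(1)$ coordinates. Since $U-Y$ has nonnegative entries,

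$$
\|U\|\ge\|Y\|\gtrsim\|Y\|_1\ge\frac\lambda4(\theta_j-\theta_i)\gtrsim\delta.\tag{12}
$$

The vector $U-Y$ involves only messages $r<i-n$. It is therefore orthogonal to $q_i$ and $q_j$. Since $\theta_j-\theta_i\lesssim1$, we have $\theta_j-\theta_i\lesssim\delta$, and so $\|PU\|\le\|Y\|\lesssim\lambda\delta$.

Let $l\in\{i,j\}$. If $n=1$, message $i$ alone gives $\|U\|\ge b\ge1$, so $|\langle q_l,U\rangle|\le\|U\|^2$. If $n\ge2$, then by (12),

$$
|\psi_j-\psi_i-\langle q_l,U\rangle|=\Big|\sum_{t=i}^{j-1}\langle q_t-q_l,Y_t\rangle\Big|\le\frac\pi2(\theta_j-\theta_i)^2\lesssim\|U\|^2 .
$$

This proves (6).

*Case $D>10n$.* Here $q_i\perp q_j$. The interval $[i+3n,\ i+D/2)$ contains $\gtrsim D/n$ disjoint blocks of $2n$ consecutive iterations.

Each even message $r$ in these blocks has $i+n\le i_r\le j-n$. Its direction therefore avoids the supports of $q_i$ and $q_j$. It also satisfies $c_r(i)=0$ and $c_r(j)\ge\kappa_D/2$. Hence the $n$ even messages of one block contribute to $U$ a nonnegative vector of norm $\gtrsim n\kappa_D$, outside those supports.

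The squared norm of a sum of nonnegative vectors is at least the sum of their squared norms. Using $n\kappa_D\ge1$, we obtain

$$
\|U-PU\|^2\gtrsim\frac Dn(n\kappa_D)^2\ge D\kappa_D\ge\frac Dn\ge1 .
$$

Only messages $r$ with $i-n<r<j$ contribute to $PU$. Thus $\|PU\|\le2D\Lambda\kappa_{2D}\lesssim D\kappa_D$. Finally, (10) and (11) give $|\psi_j-\psi_i|\lesssim D/n$. This proves (7). ∎

**Proof of Lemma 7.** Take $p_s,v_s$ from Lemma 5. Lemma 3 with $y_s=a_s$ gives numbers $f_s$ such that

$$
|f_s|\lesssim\min\{S,a_s\},\qquad|f_{s'}-f_s-\langle v_s,p_{s'}-p_s\rangle|\lesssim\|p_{s'}-p_s\|^2.\tag{13}
$$

Take the arrival order and $q_j,W_j,\psi_j$ from Lemma 6. In two copies of the space containing the $q_j$, define

$$
x_{j,s}=(W_j+a_sq_j,\ z_sq_j),\qquad v_{j,s}=(q_j,\ h_sq_j),\qquad f_{j,s}=\psi_j+f_s .
$$

*These points are the trajectory.* Suppose that $\nabla F(x_{j,s})=-v_{j,s}$ for all $j,s$. If $w_j=(W_j,0)$, then (2) gives $\tilde w_{j,s}=x_{j,s}$ by induction on $s$. Assumption 2 and Lemma 5(1) give $\sum_sc_{r,s}(t)h_s=0$. So (4) gives $w_t=(W_t,0)$ by induction on $t$.

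We have $1\le\|v_{j,s}\|\le\sqrt{17}$ and $|f_{j,s}|\lesssim|\psi_j|+\min\{S,A\}$. By Lemma 2, it now suffices to show that these triples are $O(1)$-compatible.

*Compatibility.* Fix $(i,s)$ and $(j,s')$, and use $U,\delta,P$ from Lemma 6. Write $p=p_s$, $p'=p_{s'}$ and $d=\|x_{j,s'}-x_{i,s}\|$. Then

$$
x_{j,s'}-x_{i,s}=(U,0)+E,\qquad E=(a_{s'}q_j-a_sq_i,\ z_{s'}q_j-z_sq_i).
$$

Since $\langle q_i,q_j\rangle=1-\delta^2/2\ge0$,

$$
\|E\|^2=\Big(1-\frac{\delta^2}2\Big)\|p'-p\|^2+\frac{\delta^2}2\big(\|p\|^2+\|p'\|^2\big)\ge\frac12\|p'-p\|^2.\tag{14}
$$

Both blocks of $E$ lie in the range of $P$, so

$$
\|U-PU\|\le d,\qquad\|E\|\le d+\|PU\|.\tag{15}
$$

*Suppose (7) holds.* Then $d\gtrsim1$ and $\delta^2=2$. By (14) and (15), $\|p\|+\|p'\|\lesssim\|E\|\lesssim d^2$. By (7) and (13), $|f_{j,s'}-f_{i,s}|\lesssim d^2$. The vectors $v_{j,s}$ are bounded, so (5) follows.

*Suppose (6) holds.* Write its second inequality as $\|PU\|\le C_2\max\{1,b\}\delta$ with $C_2\ge1$, and set $C_1=1280C_2$. We claim that $\|U\|\le2d$.

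- If $a_s,a_{s'}\le A/450$, the two blocks of $E$ are equal by Lemma 5(2). Then $U$ is the difference of the two blocks of $x_{j,s'}-x_{i,s}$, so $\|U\|\le\sqrt2\,d$.
- Otherwise, (14) gives $\|E\|\ge\delta A/640\ge2\|PU\|$. Then (15) gives $\|PU\|\le d$, and hence $\|U\|\le2d$.

It follows that $\|E\|\le3d$. By (6) and (14), the quantities $\delta$, $\|p'-p\|$ and $\delta\|p'\|$ are all $O(d)$. Using Lemma 5(3),

$$
\|v_{j,s'}-v_{i,s}\|\le\|v_{s'}-v_s\|+\delta\|v_s\|\lesssim d .
$$

Moreover,

$$
\begin{aligned}
f_{j,s'}-f_{i,s}-\langle v_{i,s},x_{j,s'}-x_{i,s}\rangle
={}&\big[\psi_j-\psi_i-\langle q_i,U\rangle\big]\\
&+\big[f_{s'}-f_s-\langle v_s,p'-p\rangle\big]+\frac{\delta^2}2\langle v_s,p'\rangle .
\end{aligned}
$$

The first term is $O(d^2)$ by (6), and the second is $O(d^2)$ by (13). The third is $O(\delta\cdot\delta\|p'\|)=O(d^2)$. Thus (5) holds. ∎

**Proof of Lemma 8.**

*The arrival order.* Let $t_0=\lceil(2A+1)/b\rceil+1$, which is $O(1)$. Worker $0$ reports at iterations $0,\dots,t_0-1$. From then on, $k_t=(t-t_0+1)\bmod K$.

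For $t\ge t_0$, we have $1\le\tau_t\le t_0+K$. Hence either $\tau_t\le2K$ or $\tau_t\le2t_0$. By Assumption 3, every message has weight at least $b'=b/(1+2t_0)\gtrsim b$ as soon as it is applied.

*The trajectory.* We use a plane with coordinates $(x,z)$, together with an extra orthonormal direction $e_j$ for each $j>t_0$. In runs $0,\dots,t_0$, prescribe the negative gradient

$$
v=(1,\varphi(z)),\qquad\varphi(z)=1+\min\{1,(z-A)_+\}.
$$

These runs stay in the plane. In each run $j>t_0$, prescribe $v=e_j$ throughout. Equations (2) and (4) now determine all the points.

Let $\ell=2x-z$. Every prescribed $v$ has nonnegative values of $x$, $z-x$ and $\ell$. By Assumption 2, $x$ and $\ell$ are nondecreasing along the global iterates, and $z\ge x$ at every point. In run $0$, we have $z=a_s\le A$, so $v=(1,1)$ throughout.

*Separation.* Put all planar runs in one group, and each later run in a group of its own. We show that distinct groups are at distance $\gtrsim b$. We may assume $T>t_0$.

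The first $t_0$ messages have delay zero, and message $t_0$ comes from run $0$. Hence every point of a later run satisfies

$$
x\ge t_0b\ge2A+1+b,\qquad\ell\ge\ell(w_{t_0})+b'.
$$

Consider a planar run $j$. If $x(w_j)\le A+1$, all its points have $x\le2A+1$. Otherwise $v=(1,2)$ throughout the run, and all its points have $\ell=\ell(w_j)\le\ell(w_{t_0})$. In both cases, its distance from the later runs is at least $b'/\sqrt5$.

Now let $t_0<i<j$. Message $i$ comes from a run $l<i$. It increases the coordinate $e_l$, or the coordinate $x$ if $l\le t_0$, by at least $b'$. This coordinate is nondecreasing along the global iterates, and it is constant within runs $i$ and $j$. So these runs are at distance at least $b'$.

*The values.* For each later run, apply Lemma 3 with $y_s=a_s$.

For the planar group, apply Lemma 3 to the sorted $x$-coordinates with slope $1$, and to the sorted $z$-coordinates with slope $\varphi$. Add the two resulting values at each point. In each application, $\sum_r\min\{1,y_{r+1}-y_r\}$ is at most the measure of $\bigcup_r[y_r,y_r+1]$. Each planar run has $S+1$ points, spanning at most $2A$ in each coordinate. So this measure is at most $(t_0+1)\min\{S+1,2A+1\}$.

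Thus each group is $O(1)$-compatible, and all values satisfy $|f|\lesssim\min\{S,1+A\}\lesssim b$. Points in distinct groups are at distance $\gtrsim b\ge1$, so they satisfy (5) as well. Since $1\le\|v\|\le\sqrt5$, Lemma 2 completes the proof. ∎

**Proof of Theorems 1 and 2.** Every $\Lambda$-balanced method has a hard instance of depth $V=\min\{S,1+A\}+T/K$, by the following cases.

- If $S<8$ or $A\le C_1$, use Lemma 4.
- If $S\ge8$ and $A\ge C_1\max\{1,b\}$, use Lemma 7.
- Otherwise $C_1<A<C_1b$, so $b>1$ and Lemma 8 applies.

If $S\ge8$, $A>C_1$ and $Kb\ge3$, only the last two cases occur. We may then take $V=\min\{S,A\}$.

Let $C_0\ge1$, depending only on $\Lambda$, bound the Lipschitz constants of the gradients of all these instances. Given a method and $L$, multiply $\mu$, $c_{r,s}(t)$ and $\kappa$ by $\alpha=L/C_0$. The rescaled method is $\Lambda$-balanced, with parameters $\alpha A$ and $\alpha b$. Let $\bar F$ be its hard function, with initial gap at most $C_3V$. Put

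$$
F(w)=\alpha\omega^2\bar F(w/\omega),\qquad\omega^2=\frac{\Delta_0}{\alpha C_3V}.
$$

Then $F\in\mathcal F(L,\Delta_0)$. The iterates of the original method on $F$ are $\omega$ times those of the rescaled method on $\bar F$. Therefore

$$
\mathcal G\ge\alpha^2\omega^2=\frac{L\Delta_0}{C_0C_3V}.
$$

Since $\alpha A\le LA$, this proves Theorem 1. It also proves Theorem 2, with $C=3C_0C_1$. ∎

### A.2 Upper Bounds and Stochastic Gradients

We use Theorem 1 of [15] with $\beta=0$ and $\rho=1$. It states that if $16LS\gamma\le1$, a weighted average of $\mathbb E\|\nabla F(w_t)\|^2$ over $t\in[T]$ is at most

$$
\frac{4K\Delta_0}{\gamma ST}+\frac{4\gamma L\sigma^2}{K}+\gamma^2L^2(S-1)\sigma^2.\tag{16}
$$

**Proof of Theorem 3.** Recall that $N$ gradient descent steps of size $1/L$ from $w_0$ visit a point with squared gradient norm at most $2L\Delta_0/N$.

*Part 1.* With $\gamma=1/L$, run $0$ gives $\mathcal G\le2L\Delta_0/S$. With $\gamma=1/(16LS)$, (16) gives $\mathcal G\le64KL\Delta_0/T$. The smaller of these bounds is at most $66L\Delta_0/(S+T/K)$.

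*Part 2.* The applied runs join into one gradient descent trajectory. Message $0$ is applied. After each applied message, the reporting worker holds the current parameter. Each other worker can have at most one message discarded before the next one is applied. So at least $\lceil T/K\rceil$ messages are applied.

*Part 3.* The argument is of the kind used in [11, 14]. Put $\eta_t=1/(K+\tau_t)$. The method is $3$-balanced with $\kappa_l=A/(3K)$. Write $G_t=\Delta w_{i_t}$ and $\varepsilon_t=F(\tilde w_{i_t,S})-F(w^*)$.

A gradient step from $w$ to $w^+$ does not increase $F$, and it satisfies $\|w^+-w^*\|^2\le\|w-w^*\|^2-\frac2L(F(w^+)-F(w^*))$. Summing over a run gives

$$
2\langle G_t,w_{i_t}-w^*\rangle\ge\|G_t\|^2+\frac{2S}L\varepsilon_t .
$$

Since $w_{i_t}-w_t=\sum_{r=i_t}^{t-1}\eta_rG_r$, Young's inequality yields

$$
\begin{aligned}
\|w_{t+1}-w^*\|^2\le{}&\|w_t-w^*\|^2-\frac{2S}L\eta_t\varepsilon_t\\
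&+\big[(\tau_t+1)\eta_t^2-\eta_t\big]\|G_t\|^2+\sum_{r=i_t}^{t-1}\eta_r^2\|G_r\|^2 .
\end{aligned}
$$

Each index $r$ lies in $[i_t,t)$ for at most $K-1$ values of $t$, one for each worker other than $k_r$. After summing over $t$, the coefficient of $\|G_t\|^2$ is therefore at most $(\tau_t+K)\eta_t^2-\eta_t=0$. Hence

$$
\sum_t\eta_t\varepsilon_t\le\frac{L\|w_0-w^*\|^2}{2S}.
$$

The same count gives $\sum_t\tau_t\le(K-1)T$. By Jensen's inequality, $\sum_t\eta_t\ge T/(2K)$, and the claim follows. ∎

**Proof of Corollary 1.** Exact gradients have variance at most $\sigma^2$. Since $T\ge KS$, Theorem 1 gives the lower bound $\Omega(KL\Delta_0/T)$.

Theorem 3 of [1] gives universal constants $c,c'>0$ with the following property. For $\epsilon\le c'\sqrt{L\Delta_0}$, any randomized algorithm needs at least $cL\Delta_0\sigma^2/\epsilon^4$ stochastic gradients in the worst case to reach $\mathbb E\|\nabla F\|\le\epsilon$. Our methods use at most $S(T+K)\le2ST$ stochastic gradients. Taking $\epsilon^2$ to be a small multiple of $\sigma\sqrt{L\Delta_0/(ST)}$ and applying Jensen's inequality gives the second term.

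For the upper bound, apply (16) with one local step and variance $\sigma^2/S$. This gives

$$
\frac{4K\Delta_0}{\gamma T}+\frac{4\gamma L\sigma^2}{KS}.
$$

Minimizing over $\gamma\le1/(16L)$ gives the stated rate. ∎
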